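# Simulating Exponential Time via Convex Hulls at Merge Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what it costs to take convex hulls at the merge points of loop-free code. We consider affine statements with real variables, rational coefficients, non-strict guards and non-deterministic choice. The problem is to decide whether the polyhedral analysis, carried out exactly, reports the end of such a statement as reachable. Its complement asks whether some template of linear constraints, used at every program point, proves the end unreachable. True reachability is NP-complete. We show that the less precise problem is EXPTIME-complete for every fixed number $n\ge4$ of variables, and PSPACE-complete for three variables. For two variables it is NP-hard, and it is NP-complete if and only if PosSLP is in NP. For one variable it is in P. The main construction simulates $2^k$ steps of a Turing machine with four variables and $O(k)$ merges. Exponential running time is therefore necessary in the worst case, without any complexity-theoretic assumption.

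## 1 Introduction

**Motivation.** At the end of an if-then-else, a static analyzer holds two sets of states and usually replaces them by one. In the polyhedral analysis of Cousot and Halbwachs [4], the replacement is the closed convex hull. This adds states that no execution reaches. The loss is accepted because $k$ consecutive branchings have $2^k$ paths, and merging appears to be the way to avoid paying for them.

Gawlitza and Monniaux [8] do without these merges. They abstract only at a cut-set of the control-flow graph, using the template domains of [16], and hand the loop-free code in between to an SMT solver. They show that reachability through such code is NP-complete. They also mention an alternative to this treatment en bloc, which is to keep abstracting everywhere and to add rows to the template matrix. As they observe, this works for some programs and fails for others, because templates describe only convex sets.

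How hard is it to tell whether more rows would do? For proving the end of loop-free code unreachable, they do exactly when the polyhedral analysis succeeds (Lemma 3). So we are also asking how much the convex hulls save.

**Our Contribution.** We answer this question for the statements of [8] with rational coefficients. The table gives the complexity of deciding whether the end of a loop-free statement is reachable.

| variables | en bloc (true reachability) | exact convex hulls at merge points |
|---|---|---|
| $1$ | NP-complete | in P |
| $2$ | NP-complete | NP-hard, PosSLP-hard, in $\mathrm{NP}^{\mathrm{PosSLP}}$ |
| $3$ | NP-complete | PSPACE-complete |
| fixed $n\ge4$, or unbounded | NP-complete | EXPTIME-complete |

The middle column is known, and the right column is our result.

- With four variables, the less precise analysis poses the harder problem, unless NP = EXPTIME. Hardness holds already for sequences of blocks from a fixed finite set. For $m$ blocks, every deterministic algorithm needs time $2^{\Omega(m)}$ infinitely often, however it represents polyhedra (Theorem 11).
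- This is tight up to the constant in the exponent. A statement with $k$ merges can be handled in time $2^{O(k)}$ times a polynomial in its size (Theorem 12).
- Deciding whether additional template rows can replace abstraction en bloc is PSPACE-complete for three variables and EXPTIME-complete for four or more. This holds even for code that is known to be safe (Corollary 15).

The idea is that a convex hull mixes two states, so a subsequent guard can relate them to each other. We use this to compose a map with itself by a statement of constant size.

**Related Work.**

*Complexity of Template Analysis.* For a given template and programs with loops, abstract reachability is $\Pi_2^p$-complete [8, 9]. Monniaux and Schrammel [15] prove EXPTIME-hardness when there is a separate invariant for every valuation of some Boolean variables. Their reduction uses a loop and an unbounded number of variables. Ours uses neither.

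*Existence of Polyhedral Invariants.* For programs with loops, Monniaux showed that the existence of a polyhedral safety invariant is undecidable, first with a quadratic guard [13] and then for linear programs with six variables [14]. Like him, we put points on a parabola so that they survive convex hulls. Without loops the problem is plainly decidable, and we know of no earlier classification of its complexity.

*Operations on Polyhedra.* Tiwary [18] proves hardness results for single operations on polytopes of unbounded dimension. Our exponential upper bound is a direct use of Balas's description of a convex hull as a projection [2], which has been applied to program analysis in [3]. Obtaining a Minkowski sum as a slice of a convex hull is the Cayley trick [11]. Our operation on polygons in Section 4 is a variant of $M$-addition [7].

*Sources of the Reductions.* Lemma 8 was suggested by Hartman's theorem on composing differences of convex functions [10], and by the relation between the parabola and iterated sawtooth maps [20]. Lemma 10 is in the spirit of the P-completeness of superincreasing knapsack [12].

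## 2 Basics

**Notations.** A *polyhedron* is the solution set of finitely many non-strict linear inequalities with rational coefficients. A *polygon* is a non-empty bounded polyhedron in $\mathbb R^2$, possibly a segment or a point. We write $P\sqcup Q$ for the closed convex hull of $P\cup Q$. For standard facts on polyhedra and linear programming see [17].

If $P$ and $Q$ are non-empty bounded polyhedra, then $P\sqcup Q$ consists of the points $(1-y)p+yq$ with $p\in P$, $q\in Q$ and $y\in[0,1]$. In particular,

$$\big(P\times\{0\}\sqcup Q\times\{1\}\big)\cap\{\text{last coordinate}=\tfrac12\}=\tfrac12(P+Q)\times\{\tfrac12\}.\tag{1}$$

Numbers are encoded in binary, and hardness refers to polynomial-time many-one reductions. PosSLP asks whether a straight-line program over $1,+,-,\times$ computes a positive integer. It lies in the counting hierarchy [1].

**Statements.** Programs use real variables $x=(x_1,\dots,x_n)$. As in [8], the *elementary* statements are assignments $x:=Ax+b$ and guards $[Ax\le b]$. Statements are built from these by sequencing $s_1;s_2$ and by non-deterministic choice $s_1\mid s_2$, which we call a *merge*. Sequencing binds more tightly. We allow equations in guards, omit unchanged variables from assignments, and write $\mathsf{skip}$ for $x:=x$. The length of the encoding of $s$ is $|s|$.

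The *collecting semantics* $[\![s]\!]X$ is the set of states in which $s$ can end when started in $X$.

**Definition 1 (Hull Semantics).** For elementary $s$ we set $[\![s]\!]^h=[\![s]\!]$. Further,

$$[\![s_1;s_2]\!]^h=[\![s_2]\!]^h\circ[\![s_1]\!]^h,\qquad [\![s_1\mid s_2]\!]^hP=[\![s_1]\!]^hP\sqcup[\![s_2]\!]^hP .$$

$\mathrm{HULL}_n$ is the problem of deciding, for a statement $s$ with $n$ variables, whether $[\![s]\!]^h\mathbb R^n\neq\emptyset$.

Adding an unused variable reduces $\mathrm{HULL}_n$ to $\mathrm{HULL}_{n+1}$. For comparison, deciding $[\![s]\!]\mathbb R^n\ne\emptyset$ is in NP [8]. It is NP-hard with one variable, since statements $\mathsf{skip}\mid x_1:=x_1+a$ express subset sum.

**Example 1.** For $s_0=(x_1:=0\mid x_1:=1);[x_1=\tfrac12]$, the collecting semantics is empty and the hull semantics is not. Such spurious states can carry the result of a non-linear computation. Let

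$$\mathsf{sq}=\big(x:=(-x_1,\,x_1+1)\mid x:=(x_1,\,x_1-1)\big);[x_2=0].$$

On the point $(r,0)$ with $|r|\le1$, the merge gives the segment from $(-r,r+1)$ to $(r,r-1)$. The guard selects the point with weight $(1+r)/2$ on the second end. Hence $[\![\mathsf{sq}]\!]^h\{(r,0)\}=\{(r^2,0)\}$. ∎

**Cones.** The *cone* of a non-empty polyhedron $P=\{x\mid Ax\le b\}$ is $\widehat P=\{(x,t)\mid Ax\le tb,\ t\ge0\}$. The cone of $\emptyset$ is $\{0\}$. The following facts are standard.

**Lemma 2.** *Let $P$ and $Q$ be polyhedra.*

1. *The cone of $[\![x:=Ax+b]\!]P$ is the image of $\widehat P$ under $(x,t)\mapsto(Ax+tb,t)$.*
2. *The cone of $P\cap\{Ax\le b\}$ is $\widehat P\cap\{Ax\le tb\}$ if this set contains a vector with $t>0$. Otherwise it is $\{0\}$.*
3. *$P\sqcup Q$ is a polyhedron, and its cone is $\widehat P+\widehat Q$.*

*Proof.* The cases with an empty polyhedron are immediate. Let $C\subseteq\{t\ge0\}$ be a polyhedral cone whose slice $S=\{x\mid(x,1)\in C\}$ is non-empty. Then $C=\widehat S$, because both are the closure of $\{(tx,t)\mid x\in S,\ t>0\}$. This gives 1 and 2.

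For 3, the slice $S$ of $\widehat P+\widehat Q$ is a polyhedron containing $P$ and $Q$. If $a^\top x\le c$ holds on $P\cup Q$, then $a^\top x\le ct$ holds on $\widehat P+\widehat Q$, so $a^\top x\le c$ holds on $S$. Thus $S=P\sqcup Q$. ∎

**Template Linear Constraints.** A statement $s$ has an acyclic control-flow graph $G(s)$ with an entry and an exit. An elementary statement is a single edge. Sequencing composes graphs in series, and a merge composes them in parallel. Put $P_{\rm entry}=\mathbb R^n$. For the other program points $v$, put $P_v=\bigsqcup[\![e]\!]P_u$, taken over all edges $(u,e,v)$. By induction on statements, $P_{\rm exit}=[\![s]\!]^h\mathbb R^n$.

A *template* is a rational matrix $T$ with $n$ columns. We say that $T$ *proves* $s$ if there are sets $I_v=\{x\mid Tx\le d_v\}$, with entries of $d_v$ in $\mathbb R\cup\{\pm\infty\}$, such that

$$I_{\rm entry}=\mathbb R^n,\qquad [\![e]\!]I_u\subseteq I_v\ \text{ for all edges }(u,e,v),\qquad I_{\rm exit}=\emptyset .$$

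In the terms of [8], the abstract semantics of $G(s)$ with respect to $T$ is then the least element at the exit.

**Lemma 3.** *Some template proves $s$ if and only if $[\![s]\!]^h\mathbb R^n=\emptyset$. If $s$ has $k$ merges and $G(s)$ has $p$ program points, then $p\,2^k$ rows suffice.*

*Proof.* The sets $I_v$ of a proof are closed and convex. Hence $P_v\subseteq I_v$ by induction in topological order, and $P_{\rm exit}=\emptyset$.

Conversely, let $P_{\rm exit}=\emptyset$. To every path $\pi$ from a point $u$ to the exit we attach an inequality $h_\pi$ that is valid on $P_u$. The empty path gets $0\le-1$. For $\pi=e\pi'$ we choose $h_\pi$ so that $e$ takes its solutions to solutions of $h_{\pi'}$.

If $e$ is an assignment, we substitute it into $h_{\pi'}$. Now let $e$ be the guard $[A'x\le b']$, and let $P_u=\{Ax\le b\}$. By Farkas' lemma there are row vectors $\lambda,\lambda'\ge0$ such that $(\lambda A+\lambda'A')x\le\lambda b+\lambda'b'$ implies $h_{\pi'}$, possibly by being contradictory. We take $\lambda Ax\le\lambda b$.

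Let $I_u$ be defined by the at most $2^k$ inequalities attached to paths from $u$, and let $T$ collect all left-hand sides. ∎

## 3 Lower Bounds for Two and Three Variables

For a polygon $P$ and $\xi\in\mathbb R$ we define

$$f_P(\xi)=\min\{\xi^2-2\xi u+v\mid (u,v)\in P\}.$$

If $P$ is the convex hull of $\{(a,a^2)\mid a\in A\}$ for a finite set $A$, then $f_P(\xi)$ is the squared distance from $\xi$ to $A$. We also use the affine maps

$$L_{a,c}(u,v)=(au+c,\ a^2v+2acu+c^2),$$

which take $(\xi,\xi^2)$ to $(a\xi+c,(a\xi+c)^2)$. As a statement, $L_{a,c}$ means $(x_1,x_2):=L_{a,c}(x_1,x_2)$. Expanding the definitions gives

$$f_{P\sqcup Q}=\min(f_P,f_Q),\qquad f_{\frac12(P+Q)}=\tfrac12(f_P+f_Q),\qquad f_{L_{a,c}P}(a\xi+c)=a^2f_P(\xi).\tag{2}$$

The guard $\mathsf{test}_c=[c^2-2cx_1+x_2\le0]$ is satisfied by some point of $P$ if and only if $f_P(c)\le0$.

**Theorem 4.** *$\mathrm{HULL}_3$ is PSPACE-hard, and $\mathrm{HULL}_2$ is NP-hard.*

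*Proof.* It is PSPACE-complete [5, 19] to decide sentences

$$\mathsf Q_1z_1\in\{a_1,b_1\}\cdots\mathsf Q_mz_m\in\{a_m,b_m\}.\ z_1+\dots+z_m=c$$

with natural numbers $a_i,b_i,c$ and quantifiers $\mathsf Q_i\in\{\exists,\forall\}$. Put $Z_{m+1}=\{0\}$. Let $Z_i$ be the union of $Z_{i+1}+a_i$ and $Z_{i+1}+b_i$ if $\mathsf Q_i=\exists$, and their intersection otherwise. The sentence holds if and only if $c\in Z_1$.

We use the statement $x:=0;s_m;\cdots;s_1;\mathsf{test}_c$, where

$$s_i=\begin{cases}(L_{1,a_i}\mid L_{1,b_i})&\text{if }\mathsf Q_i=\exists,\\ (L_{1,a_i};x_3:=0\mid L_{1,b_i};x_3:=1);[x_3=\tfrac12];x_3:=0&\text{if }\mathsf Q_i=\forall.\end{cases}$$

After $s_i$, the hull semantics has the form $P_i\times\{0\}$ for a polygon $P_i$. We claim that $f_{P_i}$ is non-negative and has the zero set $Z_i$. This holds for $P_{m+1}=\{(0,0)\}$. By (1) and (2), $f_{P_i}(\xi)$ is the minimum of $f_{P_{i+1}}(\xi-a_i)$ and $f_{P_{i+1}}(\xi-b_i)$ in the first case, and their average in the second. The claim follows, so the final guard can be passed if and only if $c\in Z_1$.

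If all quantifiers are existential, the problem is subset sum and $x_3$ is not needed. ∎

**Example 5.** Exponentially many rows can be necessary in Lemma 3, even for two variables. Let $c=2^{m+1}-1$ and

$$r=(\mathsf{skip}\mid L_{1,2});(\mathsf{skip}\mid L_{1,4});\cdots;(\mathsf{skip}\mid L_{1,2^m}),\qquad s=\ x:=0;r;r;\mathsf{test}_c .$$

Since $c$ is odd, the hull semantics of $s$ is empty by (2). Consider any proof of $s$ by a template. Between the two copies of $r$, the set $I_v$ contains $(a,a^2)$ for all even $a\in[0,c]$, and for no odd $a\in[0,c]$.

On the parabola, a row reads $q(a)\le0$ with $\deg q\le2$. If it excludes an odd $a\in[1,c-2]$, then $q$ is non-constant and has a local maximum in $(a-1,a+1)$. So each row excludes at most one such $a$, and $2^m-1$ rows are needed. ∎

**Theorem 6.** *PosSLP reduces to $\mathrm{HULL}_2$.*

*Proof.* We store numbers $r_1,\dots,r_m\in[-1,1]$ as the convex hull of the points $p_i(r_i)$, where $p_i(r)=(3i+r,\ 9i^2+6ir)$. At $p_i(r)$, the left-hand side of $\mathsf{test}_{3j}$ equals $9(i-j)^2+6r(i-j)$. This is zero for $i=j$ and positive otherwise.

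Say that a statement *yields* $r$ if its hull semantics takes the stored polygon to $\{(r,0)\}$. Then $\mathsf{test}_{3j};x:=(x_1-3j,0)$ yields $r_j$. If $s$ and $s'$ yield $r$ and $r'$, then

$$(s\mid s';x_2:=1);[x_2=\tfrac12];x:=(2x_1,0)$$

yields $r+r'$. Rational multiples are obtained by assignments, and squares of numbers in $[-1,1]$ by Example 1. Products follow from $rr'=(\frac{r+r'}2)^2-(\frac{r-r'}2)^2$. If $s$ yields $r\in[-1,1]$, then $\mathsf{skip}\mid s;x:=p_{m+1}(x_1)$ appends $r$ to the stored numbers.

Given a straight-line program for an integer $z$, extend it to compute $z-1$. We start with $x:=p_1(1)$ and store each intermediate value as a fraction $a/b$ with $a\in[-1,1]$ and $b\in(0,1]$. A product is stored as the pair $(aa',bb')$, and a sum or difference as $(\frac12(ab'\pm a'b),\frac12bb')$. Each instruction costs a bounded number of elementary statements. Finally we read the last numerator and apply $[x_1\ge0]$. The result is non-empty if and only if $z\ge1$. ∎

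## 4 Computing with Polygons

Four variables allow us to store several polygons at once and to apply the following operation to them.

**Definition 2 (Blend).** For polygons $P,Q,R$ with $R\subseteq[0,1]\times\mathbb R$, we set

$$\langle P,Q,R\rangle=\{(1-y)p+yq+(0,z)\mid p\in P,\ q\in Q,\ (y,z)\in R\}.$$

The expression $\xi^2-2\xi u+v$ is affine in $(u,v)$, and the weights $y$ and $1-y$ are non-negative. Therefore

$$f_{\langle P,Q,R\rangle}(\xi)=\min_{(y,z)\in R}\big((1-y)f_P(\xi)+yf_Q(\xi)+z\big).\tag{3}$$

An *expression* is built from three registers $X_1,X_2,X_3$ by rational affine maps of the plane, by $\sqcup$, and by blends. Constant points are images under constant maps. When the registers hold polygons, an expression is *defined* if the third argument of each of its blends lies in $[0,1]\times\mathbb R$. We represent the register contents by the polyhedron

$$\mathrm{store}(X_1,X_2,X_3)=\bigsqcup_{i=1}^3X_i\times\{(i,i^2)\}\ \subseteq\ \mathbb R^4 .$$

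**Lemma 7.** *For all expressions $E_1,E_2,E_3$ there is a statement $s$ with four variables that has the following property. Whenever the expressions are defined on polygons $X_1,X_2,X_3$, their values are polygons and*

$$[\![s]\!]^h\,\mathrm{store}(X_1,X_2,X_3)=\mathrm{store}(E_1,E_2,E_3).$$

*Proof.* By induction on $E$, we construct a statement $s_E$ that takes the store to $E\times\{(0,0)\}$. All intermediate results will be non-empty bounded polyhedra.

For $E=X_i$ we use $[(x_3,x_4)=(i,i^2)];(x_3,x_4):=(0,0)$. This is correct because the three points $(j,j^2)$ are affinely independent. An affine map is an assignment, and $\sqcup$ is a merge. For $E=\langle P,Q,R\rangle$ we use

$$\big((s_P\mid s_Q;x_3:=1)\ \mid\ s_R;x:=(0,x_2,-x_1,1)\big);\ [x_4=\tfrac12];\ [x_3=0];\ x:=(2x_1,2x_2,0,0).$$

The inner merge gives the points $((1-y)p+yq,\,y,\,0)$ with $p\in P$, $q\in Q$ and $y\in[0,1]$. The other branch gives the points $(0,z,-y',1)$ with $(y',z)\in R$. By (1), the first guard leaves exactly the midpoints between a point of the first kind and a point of the second kind. The second guard enforces $y=y'$. Doubling the first two coordinates gives $\langle P,Q,R\rangle$.

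The statement $s$ is the merge of the three statements $s_{E_i};(x_3,x_4):=(i,i^2)$. ∎

We shall need numbers that are too small to be written down as coefficients. A number $\lambda\in[0,1]$ is kept in a register as the point $\underline\lambda=\{(\lambda,0)\}$. From the definition,

$$\langle\underline0,\underline\lambda,R\rangle=\{(\lambda y,z)\mid(y,z)\in R\},\qquad \langle\underline0,\underline\lambda,\underline\lambda\rangle=\underline{\lambda^2},\qquad \langle\underline0,\{(1,\lambda)\},\underline\lambda\rangle=\{(\lambda,\lambda^2)\}.\tag{4}$$

For a polygon $R$ and a number $c\ge0$, let

$$R^\varepsilon=\{(y,\varepsilon(z-y))\mid(y,z)\in R\},\qquad S_c=\{(u,v)\mid 0\le u\le1,\ 0\le u-v\le c\}.$$

If $R\subseteq S_1$, then a fixed expression computes $R^\varepsilon$ from $R$ and $\underline\varepsilon$. It applies $(y,z)\mapsto(y-z,y)$, multiplies the first coordinate by $\varepsilon$ using (4), and applies $(u,v)\mapsto(v,-u)$.

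## 5 Simulating Exponentially Many Steps

**Doubling.** Fix a sequence $\theta_0,\theta_1,\dots$ of real numbers. It will be the sequence of states of a computation.

**Definition 3 (Jumps).** A pair $(P,Q)$ of polygons is an *$m$-jump with factor $\varepsilon>0$* if, for all $i\ge0$,

$$f_P(\theta_i)=\varepsilon\,\theta_{i+m}^2\qquad\text{and}\qquad f_Q(\theta_i)=\varepsilon\,(1-\theta_{i+m})^2 .$$

**Lemma 8.** *Let $(P,Q)$ be an $m$-jump with factor $\varepsilon$, and let $P,Q\subseteq S_c$. Then*

$$P'=\langle P,Q,P^\varepsilon\rangle,\qquad Q'=\langle P,Q,Q^\varepsilon\rangle$$

*form a $2m$-jump with factor $\varepsilon^2$, and $P',Q'\subseteq S_{c(1+\varepsilon)}$.*

*Proof.* Let $R\in\{P,Q\}$ and $\theta=\theta_{i+m}$. By (3),

$$\begin{aligned}f_{\langle P,Q,R^\varepsilon\rangle}(\theta_i)&=\varepsilon\min_{(y,z)\in R}\big((1-y)\theta^2+y(1-\theta)^2+z-y\big)\\&=\varepsilon\min_{(y,z)\in R}(\theta^2-2\theta y+z)\ =\ \varepsilon f_R(\theta_{i+m}).\end{aligned}$$

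Applying Definition 3 at the index $i+m$ gives the first claim. A point of $\langle P,Q,R^\varepsilon\rangle$ is a point of the convex set $S_c$ whose second coordinate has been lowered by $\varepsilon(y-z)\in[0,\varepsilon c]$. This gives the second claim. ∎

**Example 9.** Suppose that $\theta_i\in[0,1]$ and $4\theta_i-\theta_{i+1}\in\{0,3\}$ for all $i$, so that each step removes a digit in base $4$. Let $P$ join the points of the parabola over $0$ and $\frac34$, and let $Q$ join those over $\frac14$ and $1$. This is a $1$-jump with factor $\varepsilon=\frac1{16}$.

The segment $P^\varepsilon$ has the end $(\frac34,-\frac3{256})$. Blending the left ends of $P$ and $Q$ with it gives $(\frac3{16},\frac9{256})$, and blending the right ends gives $(\frac{15}{16},\frac{225}{256})$. Both points lie on the parabola again, over the two-digit numbers $0.03$ and $0.33$ in base $4$. ∎

**Computations as Digit Expansions.** Fix a language that is decidable in time $2^{O(\ell)}$ on words of length $\ell\ge1$. Take a deterministic one-tape machine for it with such a time bound. The input occupies the cells $1,\dots,\ell$. The head starts at cell $1$ and never moves left of it. The machine erases its tape before accepting.

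We describe each cell by a symbol in $\{0,\dots,K-1\}$, which records its letter and, if the head is there, the state. The symbol $0$ is a blank without the head. The next symbol of a cell is a function $\delta$ of its own symbol and those of its two neighbors, with $\delta(0,0,0)=0$. We let an accepting head disappear and a rejecting head stay in place forever. We identify a triple $(a,a',a'')$ with $w=a+Ka'+K^2a''$, and write $\delta(w)$.

Choose $N=2^k$, with $k$ a sufficiently large constant multiple of $\ell$, such that $\ell\le N-2$ and the machine halts in fewer than $N-2$ steps. Then all cells outside $1,\dots,N-2$ always hold $0$. The input is accepted if and only if all cells hold $0$ at time $N$. We put

$$\beta=3K^3,\qquad\mu=\beta^{-N},\qquad d_w=3w-3\,\delta(w)\,(K^2\beta+K+\beta^{-1})\,\mu\quad(0\le w<K^3).$$

Only $\mu$ depends on the input.

**Lemma 10.** *The numbers $d_w$ lie in $[0,\beta-1]$, and any two of them differ by at least $2$. There are $\theta_0,\theta_1,\dots\in[0,1]$ and $w_0,w_1,\dots\in\{0,\dots,K^3-1\}$ such that:*

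1. *$\beta\theta_i=d_{w_i}+\theta_{i+1}$ for all $i\ge0$.*
2. *$\theta_0=\sum_{j=0}^{\ell+1}e_j\beta^{-j-1}$ for digits $e_j\in\{0,\dots,\beta-1\}$ that can be computed from the input in polynomial time.*
3. *$\theta_{N^2}=0$ if and only if the input is accepted.*

*Proof.* In base $\beta$, the number $3w-d_w$ has the digits $3\delta(w)K^2$, $3\delta(w)K$ and $3\delta(w)$ at the places $N-1$, $N$ and $N+1$ after the point. So it lies in $[0,1)$. Together with $d_0=0$, this proves the claims on the $d_w$.

Let $c_{rN+p}$ be the symbol of cell $p$ at time $r$, for $r\ge0$ and $0\le p<N$, and let $c_{-1}=0$. Put $w_i=c_{i-1}+Kc_i+K^2c_{i+1}$. Since the cells $-1$, $0$, $N-1$ and $N$ always hold $0$, we have

$$c_{i+N}=\delta(w_i)\qquad\text{for all }i\ge0 .$$

Let $w_j^{(i)}$ be defined like $w_j$, but with all $c_q$ for $q\ge i+N$ replaced by $0$. We set

$$\theta_i=\sum_{j\ge i}3\,w^{(i)}_j\,\beta^{\,i-j-1}.$$

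This is a finite expansion in base $\beta$, so $\theta_i\in[0,1)$.

We have $w_i^{(i)}=w_i$. Passing from $w^{(i)}$ to $w^{(i+1)}$ restores the single symbol $c_{i+N}=\delta(w_i)$. It enters at the indices $j=i+N-1,\ i+N,\ i+N+1$, all greater than $i$, with the weights $K^2,\ K,\ 1$. Hence

$$\beta\theta_i-\theta_{i+1}=3w_i-3\,\delta(w_i)\big(K^2\beta^{1-N}+K\beta^{-N}+\beta^{-N-1}\big)=d_{w_i}.$$

This is 1. The digits $e_j=3w_j^{(0)}$ depend only on the initial tape and vanish for $j>\ell+1$, which gives 2. Finally, $\theta_i=0$ if and only if $c_{i-1}=\dots=c_{i+N-1}=0$. For $i=N^2$, the first of these symbols is always $0$, and the others form the tape at time $N$. This gives 3. ∎

We can now prove the main theorem.

**Theorem 11.** *There is a finite set $\mathcal S$ of statements with four variables such that $\mathrm{HULL}_4$ is EXPTIME-hard on inputs $s_1;\cdots;s_m$ with $s_1,\dots,s_m\in\mathcal S$. Moreover, there is a constant $\eta>0$ such that every deterministic Turing machine for this problem takes more than $2^{\eta m}$ steps on infinitely many of these inputs.*

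*Proof.* Take a language that is decidable in time $2^{O(\ell)}$, is EXPTIME-hard, and is not decidable in time $O(2^\ell)$. An example is the disjoint union of a padded EXPTIME-complete language and a language given by the time hierarchy theorem. We apply Lemma 10 to it.

*The first jump.* Let $P_0$ be the convex hull of the points $(a,a^2)$ with $a=d_w/\beta$, and let $Q_0$ be that of the points with $a=(d_w+1)/\beta$. All these $a$ lie in $[0,1]$, so $P_0,Q_0\subseteq S_{1/4}$. By Lemma 10(1),

$$f_{P_0}(\theta_i)=\beta^{-2}\min_w(\theta_{i+1}+d_{w_i}-d_w)^2,\qquad f_{Q_0}(\theta_i)=\beta^{-2}\min_w(\theta_{i+1}-1+d_{w_i}-d_w)^2 .$$

In both minima, the square is at most $1$ for $w=w_i$ and at least $1$ for $w\ne w_i$. So $(P_0,Q_0)$ is a $1$-jump with factor $\varepsilon_0=\beta^{-2}$.

*The later jumps.* Lemma 8 gives $2^j$-jumps $(P_j,Q_j)$ with factors $\varepsilon_j=\varepsilon_0^{2^j}$. All these polygons lie in $S_1$, because

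$$\tfrac14\prod_{j\ge0}(1+\varepsilon_j)=\frac1{4(1-\varepsilon_0)}\le1 .$$

Hence the expressions of Section 4 for $P_j^{\varepsilon_j}$ and $Q_j^{\varepsilon_j}$ are defined.

*The statement.* We concatenate the following blocks. Those in steps 2 to 4 are supplied by Lemma 7.

1. Create $\mathrm{store}(\underline{1/\beta},\underline0,\underline0)$ by a merge of three constant assignments.
2. Square the number in $X_1$, $k$ times, using (4). Now $X_1=\underline\mu$.
3. Set the registers to $(\underline{\varepsilon_0},P_0,Q_0)$. Each $d_w$ is a fixed affine function of $\mu$. So each point that spans $P_0$ or $Q_0$ is the image of $(\mu,\mu^2)$ under a fixed map $L_{a,c}$, and (4) provides $(\mu,\mu^2)$.
4. Replace $(\underline\varepsilon,P,Q)$ by $(\underline{\varepsilon^2},\langle P,Q,P^\varepsilon\rangle,\langle P,Q,Q^\varepsilon\rangle)$, $2k$ times.
5. Extract $X_2=P_{2k}$ as in the proof of Lemma 7.
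6. Apply $L_{\beta,-e_0};\cdots;L_{\beta,-e_{\ell+1}}$, and then $\mathsf{test}_0$.

These are $m=O(\ell)$ blocks, taken from a finite set that depends only on the machine.

The maps $\xi\mapsto\beta\xi-e_j$, applied in order, take $\theta_0$ to $0$. By (2), the polygon $R$ that reaches the last guard satisfies

$$f_R(0)=\beta^{2(\ell+2)}f_{P_{2k}}(\theta_0)=\beta^{2(\ell+2)}\,\varepsilon_{2k}\,\theta_{N^2}^2 .$$

So the hull semantics is non-empty if and only if $\theta_{N^2}=0$, that is, if and only if the input is accepted. This proves hardness.

Let $m\le C\ell$ and $0<\eta<1/C$. A machine that takes at most $2^{\eta m}$ steps on all but finitely many of the inputs would decide our language in time $O(2^\ell)$, a contradiction. ∎

## 6 Upper Bounds on the Complexity

All upper bounds work with the cones of Lemma 2, except the one for a single variable.

**Theorem 12.** *For a statement $s$ with $k$ merges and any number $n$ of variables, one can decide $[\![s]\!]^h\mathbb R^n\ne\emptyset$ in time $2^{O(k)}|s|^{O(1)}$.*

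*Proof.* Following [2], we represent each cone as a projection of the solution set of a homogeneous linear system. The system consists of *pieces* of size $|s|^{O(1)}$, each of which introduces a fresh copy of $(x,t)$. We start with the piece $t\ge0$.

An elementary statement adds one piece according to Lemma 2. After a guard, we test by linear programming whether $t=1$ is feasible. If it is not, we add $(x,t)=0$ to the new piece. For $s_1\mid s_2$, we process $s_1$ and $s_2$ on disjoint copies of the current system and add one piece for the sum of the results.

By induction, a statement with $k$ merges and $m$ nodes in its syntax tree turns $p$ pieces into at most $2^k(p+m)$ pieces. Each node is processed once. So we solve $O(|s|)$ linear programs of size $2^k|s|^{O(1)}$, including a final test for $t=1$. ∎

**Theorem 13.** *$\mathrm{HULL}_3$ is in PSPACE.*

*Proof.* We represent each cone by a list $W$ of generators in $\mathbb Z^4$. We first construct a short list $W^*$ of generators for the dual cone $\{y\mid w^\top y\ge0\text{ for all }w\in W\}$.

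The intersection of the dual cone with one of the $16$ orthants is a pointed cone defined by $|W|+4$ inequalities. Its cross-section $\|y\|_1=1$ is a polytope of dimension at most three. By Euler's formula, the cone has at most $2(|W|+4)$ extreme rays.

To find these rays, we enumerate the triples of defining inequalities and form the vector of their signed $3\times3$ minors, together with its negative. We keep the candidates that are non-zero, satisfy all inequalities, and are not positive multiples of earlier candidates. Over all orthants this gives $|W^*|\le32(|W|+4)$, and the bit length of the entries grows by at most a constant factor. Integer addition, multiplication and comparison need only logarithmic space, so the same holds for the map $W\mapsto W^*$.

Now we apply Lemma 2, after clearing denominators. An assignment is applied to each generator, and a merge concatenates two lists. For a guard $[Ax\le b]$, let $H$ be the list of the rows of $(-A\ \ b)$. By duality, $(W^*\cup H)^*$ generates the intersection of the current cone with $\{Ax\le tb\}$. If no generator has $t>0$, we replace the list by the empty one. We accept if the final list contains a generator with $t>0$.

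There are $O(|s|)$ lists. Each is computed in logarithmic space from $s$ and at most two earlier lists. In each step, a bound $B$ on the number of vectors and on their bit length grows to $O(B+|s|)$. Hence all lists have size $2^{O(|s|)}$, and each step needs work space $O(|s|)$. We do not store the lists, but recompute a bit whenever it is read. The recursion has depth $O(|s|)$, so space $O(|s|^2)$ suffices. ∎

**Theorem 14.** *$\mathrm{HULL}_1$ is in P. $\mathrm{HULL}_2$ is in $\mathrm{NP}^{\mathrm{PosSLP}}$, and it is NP-complete if and only if PosSLP is in NP.*

*Proof.* For one variable, all polyhedra are intervals. Each finite endpoint arises from a guard or a constant assignment by applying some of the assignments of $s$, each at most once. It therefore has polynomial size, and direct evaluation takes polynomial time.

For two variables, we split all guards into single inequalities and clear denominators. On cones in $\mathbb R^3$, an assignment is then an integer matrix $M$, and a guard reads $g\ge0$ for an integer linear form $g$. We derive pairs $(v,y)$ of a point of $G(s)$ and a vector by the following rules.

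1. Derive $({\rm entry},y)$ for $y\in\{(\pm1,0,0),(0,\pm1,0),(0,0,1)\}$.
2. For an assignment $M$ from $u$ to $v$, derive $(v,My)$ from $(u,y)$.
3. For a guard $g$ leaving $u$, derive $(u,\ g(y)y'-g(y')y)$ from $(u,y)$ and $(u,y')$, if $g(y)>0>g(y')$.
4. For a guard $g$ from $u$ to $v$, derive $(v,y)$ from $(u,y)$ and $(u,y')$, if $g(y)\ge0$, $g(y')\ge0$, and $y'$ has $t>0$.

By Lemma 2, every derived pair satisfies $y\in\widehat{P_v}$. We show that, if $P_{\rm exit}\ne\emptyset$, a vector with $t>0$ can be derived at the exit in $O(|s|^2)$ steps.

We choose generating sets $W_v$ of the cones $\widehat{P_v}$ in topological order, starting with the vectors of rule 1. Each $W_v$ is the union of the contributions of the incoming edges. An assignment from $u$ contributes $MW_u$.

For a guard $e$ from $u$, let $Z$ be the set of all vectors that rule 3 forms from $W_u$ for this guard. By the double description lemma [6], the cone $\widehat{P_u}\cap\{g\ge0\}$ is generated by $Z$ and the vectors of $W_u$ with $g\ge0$. The set $Z$ is empty or lies in the plane $g=0$. So it has a subset $Z_e$ of at most four vectors that generates the same cone. If $Z_e\cup\{y\in W_u\mid g(y)\ge0\}$ contains a vector with $t>0$, we fix one such vector $y_e$, and the guard contributes this set. Otherwise it contributes nothing.

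Every vector of $W_v$ is obtained by moving an initial vector, or a vector of some $Z_e$, along a path. Such a move uses rules 2 and 4, with the vectors $y_e$ as second premises. We derive $Z_e$ and $y_e$ guard by guard, in topological order. Each of these $O(|s|)$ vectors needs at most two moves of length $O(|s|)$ and one use of rule 3. A last move reaches the exit.

A non-deterministic machine guesses the rule applications, without the vectors. They determine straight-line programs for all coordinates, so all sign conditions are PosSLP queries. This proves membership in $\mathrm{NP}^{\mathrm{PosSLP}}$.

An integer $z$ is not positive if and only if $1-z$ is positive. So if PosSLP is in NP, it is also in coNP, and $\mathrm{NP}^{\mathrm{PosSLP}}=\mathrm{NP}$. The last claim now follows from Theorems 4 and 6. ∎

We return to the question about template rows.

**Corollary 15.** *Deciding whether some template proves a given statement $s$ is PSPACE-complete for three variables, and EXPTIME-complete for every $n\ge4$. Hardness holds even for statements with $[\![s]\!]\mathbb R^n=\emptyset$, for which abstraction en bloc always proves the exit unreachable.*

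*Proof.* Both classes are closed under complement, so completeness follows from Lemma 3 and Theorems 4, 11, 12 and 13. The statements constructed for Theorems 4 and 11 begin by overwriting all variables with constants. Putting $s_0$ from Example 1 in front of them makes the collecting semantics empty and leaves the hull semantics unchanged. ∎

## 7 Conclusion

For loop-free affine code with at least two variables, exact convex hulls at the merge points do not lower the worst-case complexity of reachability. They raise it from NP to PSPACE for three variables, and to EXPTIME for four or more. The treatment en bloc of [8] was introduced for its precision, and these bounds show that worst-case complexity also favors it over exact hulls.

Our lower bounds concern the exact result of the analysis. The proof of Theorem 11 distinguishes zero from a doubly exponentially small number, so it says nothing about analyzers that round coefficients or drop constraints. We have not determined the complexity of the problem when guards may be relaxed slightly. It also remains open whether $\mathrm{HULL}_2$ is complete for $\mathrm{NP}^{\mathrm{PosSLP}}$.

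## References

[1] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, P. B. Miltersen. On the complexity of numerical analysis. *SIAM J. Comput.* 38(5), 2009.

[2] E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Appl. Math.* 89, 1998.

[3] F. Benoy, A. King, F. Mesnard. Computing convex hulls with a linear solver. *Theory Pract. Log. Program.* 5, 2005.

[4] P. Cousot, N. Halbwachs. Automatic discovery of linear restraints among variables of a program. *POPL*, 1978.

[5] J. Fearnley, M. Jurdziński. Reachability in two-clock timed automata is PSPACE-complete. *Inf. Comput.* 243, 2015.

[6] K. Fukuda, A. Prodon. Double description method revisited. *Combinatorics and Computer Science*, LNCS 1120, 1996.

[7] R. J. Gardner, D. Hug, W. Weil. Operations between sets in geometry. *J. Eur. Math. Soc.* 15, 2013.

[8] T. M. Gawlitza, D. Monniaux. Improving strategies via SMT solving. *ESOP*, 2011. arXiv:1101.2812.

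[9] T. M. Gawlitza, D. Monniaux. Invariant generation through strategy iteration in succinctly represented control flow graphs. *Log. Methods Comput. Sci.* 8(3:29), 2012.

[10] P. Hartman. On functions representable as a difference of convex functions. *Pacific J. Math.* 9, 1959.

[11] B. Huber, J. Rambau, F. Santos. The Cayley trick, lifting subdivisions and the Bohne–Dress theorem on zonotopal tilings. *J. Eur. Math. Soc.* 2, 2000.

[12] H. J. Karloff, W. L. Ruzzo. The iterated mod problem. *Inf. Comput.* 80, 1989.

[13] D. Monniaux. On the decidability of the existence of polyhedral invariants in transition systems. *Acta Informatica* 56(4), 2019.

[14] D. Monniaux. The existence of polyhedral invariants is undecidable for linear systems. arXiv:2609.31146, 2026.

[15] D. Monniaux, P. Schrammel. Speeding up logico-numerical strategy iteration (extended version). arXiv:1403.2319, 2014.

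[16] S. Sankaranarayanan, H. B. Sipma, Z. Manna. Scalable analysis of linear systems using mathematical programming. *VMCAI*, 2005.

[17] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[18] H. R. Tiwary. On the hardness of computing intersection, union and Minkowski sum of polytopes. *Discrete Comput. Geom.* 40, 2008.

[19] S. Travers. The complexity of membership problems for circuits over sets of integers. *Theoret. Comput. Sci.* 369, 2006.

[20] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.
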